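# A Short Proof of the Deterministic O(log n log m) Bound for Unweighted Online Set Multicover

Claude

*Autonomous unpublished manuscript*

***Abstract*—In online set multicover, elements arrive with coverage requirements, and each must be covered at once by the required number of distinct sets. Kuhnle, Li and Thai stated that, for unit costs and a system of n elements and m sets known in advance, there is a deterministic O(log n log m)-competitive algorithm. We prove this statement, with ratio 2 log₂(4n) log₂(4m) and with repeated requests allowed, using one counting argument and one union bound. The algorithm keeps a counter for each set and buys the set when the counter reaches a fixed threshold. Requests are served in near-linear time. The thresholds are computed once from the set system, and our deterministic method for computing them takes time exponential in m. We also show by example that the algorithm originally proposed does not have the stated guarantee.**

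## I. INTRODUCTION

A base station that supports device-to-device communication can give one resource block to a whole group of devices, provided that they do not interfere. Each device needs several blocks, and demands appear over time. Kuhnle, Li and Thai [10] modeled this task as online set multicover (OSMC). Their main theorem is that OSMC with unit costs and a known set system has a deterministic $O(\log n\log m)$-competitive algorithm.

Their argument has three layers: a fractional algorithm analyzed by LP duality, a randomized rounding, and a derandomization by a two-part potential function. The last layer is the delicate one. For the version with repeated requests, the earlier deterministic algorithm of Alon, Azar and Gutner [3] meets only a $(1-\epsilon)$ fraction of each requirement.

We replace all three layers by counters. While an element is short of coverage, every set containing it is *hit*, and a set is bought when its number of hits reaches its threshold. A direct count bounds the number of rounds and the number of sets that go past their thresholds. It remains to bound the sets that stop exactly on their thresholds. With geometrically distributed thresholds, stopping exactly there is about as likely as going past. Since $T$ rounds can be played in only $n^T$ ways, one choice of thresholds works for every input.

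This paper contributes the following.

- We give a self-contained proof of the theorem of [10], for unit costs and a known set system. The ratio is $2\log(4n)\log(4m)$, even against the fractional optimum. All requirements are met exactly as stated, they need not be known beforehand, and elements may repeat.
- We show that the specific algorithm of [10, Alg. 2] fails on a simple instance. The theorem must therefore be read as in the abstract of [10]: a deterministic algorithm with this ratio exists.

The theorem makes no claim about running time, and we do not obtain a polynomial-time deterministic algorithm. Our algorithm is fast on each request, but its one-time preprocessing is exponential in $m$ unless random bits are allowed.

Section II defines the problem, and Section III contains the whole proof. Section IV gives the example, Section V credits earlier work, and Section VI concludes.

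## II. MODEL AND PROBLEM DEFINITION

Logarithms are to base 2.

**Problem 1** (Online Set Multicover). *A universe $E$ of $n$ elements and sets $S_1,\dots,S_m\subseteq E$ are given in advance. Requests $(e,k)$ arrive one at a time, where $e\in E$ and $k$ is a positive integer not exceeding the number of sets that contain $e$. The algorithm maintains a collection $A$ of bought sets. A set can be bought only once and is never returned. After the request $(e,k)$, at least $k$ members of $A$ must contain $e$. The cost is $|A|$.*

An element may be requested several times. Problem 1 thus includes online set cover with repetitions, in which the $j$th request for $e$ is $(e,j)$.

Let $\mathrm{OPT}$ be the minimum of $\sum_i x_i$ over all $x\in[0,1]^m$ such that

$$\sum_{i:\,e\in S_i}x_i\ \ge\ k\qquad\text{for every request }(e,k).$$

This is at most the cost of the best offline solution.

**Definition** (Competitive ratio). An algorithm is *$c$-competitive* if, on every input, it satisfies all requests and has $|A|\le c\cdot\mathrm{OPT}$.

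## III. SOLUTION

### A. The Threshold Algorithm

**Algorithm 1:** Online set multicover with positive integer thresholds $t_1,\dots,t_m$.

```
A := ∅;  h_i := 0 for every i
when a request (e, k) arrives:
    while fewer than k sets of A contain e do        // one round
        for every i with e ∈ S_i do
            h_i := h_i + 1
            if h_i = t_i then add S_i to A
```

After $\max_i t_i$ rounds for $e$, every set containing $e$ is in $A$. So the loop ends, and every request is satisfied.

For any sequence $\sigma=(e_1,\dots,e_T)$ of elements, let $h_i(\sigma)$ be the number of its terms that lie in $S_i$. Define

$$Z(\sigma)=\#\{i: h_i(\sigma)=t_i\},\qquad N(\sigma)=\#\{i: h_i(\sigma)>t_i\}.$$

The *trace* of a run lists, for each round, the element served in that round. If $\sigma$ is the trace, then the final counters are the numbers $h_i(\sigma)$, and so

$$|A|=Z(\sigma)+N(\sigma).$$

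### B. Counting the Rounds

**Lemma 1.** *Suppose that all thresholds are at most $L$. If a run has trace $\sigma$ of length $T$, then*

$$T+N(\sigma)\le (L+1)\,\mathrm{OPT}.$$

*Proof.* Let $x$ attain $\mathrm{OPT}$. At the start of a round for the request $(e,k)$, at most $k-1$ sets of $A$ contain $e$, whereas $\sum_{i:e\in S_i}x_i\ge k$. Hence, at that moment,

$$1+\sum_{i:\ e\in S_i,\ S_i\in A}(1-x_i)\ \le\sum_{i:\ e\in S_i,\ S_i\notin A}x_i. \tag{1}$$

Add (1) over all $T$ rounds. An index $i$ occurs on the right at most $t_i\le L$ times, because $S_i$ is bought at its $t_i$th hit. The terms on the left are nonnegative, and each index with $h_i(\sigma)>t_i$ occurs there at least once. Therefore

$$T+N(\sigma)-\sum_i x_i\ \le\ L\sum_i x_i. \qquad\square$$

### C. Choosing the Thresholds

The next lemma concerns all sequences of elements, whether or not they are traces.

**Lemma 2.** *There are positive integer thresholds $t_i\le\log(2m)$, depending only on the set system, such that for every $T\ge0$ and every $\sigma\in E^T$,*

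$$Z(\sigma)\le 2N(\sigma)+2T\log(4n). \tag{2}$$

*Proof.* Independently for each $i$, draw a uniform integer from $\{1,\dots,m\}$ and let $t_i$ be its number of binary digits. Then $1\le t_i\le\log(2m)$, and for every integer $h\ge 0$,

$$\Pr[t_i=h]\le\Pr[t_i<h]+\frac1m. \tag{3}$$

Indeed, if some integer in the range has $h$ digits, then at most $2^{h-1}$ have $h$ digits and exactly $2^{h-1}-1$ have fewer.

The empty sequence has $Z=0$ and satisfies (2). Fix $\sigma\in E^T$ with $T\ge1$. The numbers $h_i=h_i(\sigma)$ are then constants. Put

$$Y(\sigma)=(3/2)^{Z(\sigma)}\,(1/2)^{N(\sigma)}.$$

This is a product of $m$ independent factors, one for each set. By (3), the $i$th factor has mean

$$1+\tfrac12\Pr[t_i=h_i]-\tfrac12\Pr[t_i<h_i]\ \le\ 1+\frac1{2m}.$$

Thus $\mathbb E\,Y(\sigma)\le\exp(1/2)<2$. By Markov's inequality and a union bound, the probability that $Y(\sigma)>(4n)^T$ for some $T\ge 1$ and some $\sigma\in E^T$ is at most

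$$\sum_{T\ge1}n^T\cdot\frac{2}{(4n)^T}=\frac23. \tag{4}$$

So some choice of thresholds has $Y(\sigma)\le(4n)^T$ for all these sequences. Taking logarithms and using $\log(3/2)>1/2$ gives (2). □

### D. The Competitive Ratio

**Theorem 1.** *With the thresholds of Lemma 2, Algorithm 1 is a deterministic $2\log(4n)\log(4m)$-competitive algorithm for Problem 1. For $n,m\ge2$, this ratio is $O(\log n\log m)$.*

*Proof.* Let $\sigma$ be the trace of a run and $T$ its length. We apply Lemma 2, then the inequality $3\le2\log(4n)$, then Lemma 1 with $L=\log(2m)$:

$$\begin{aligned}
|A|=Z(\sigma)+N(\sigma)&\le 3N(\sigma)+2T\log(4n)\\
&\le 2\log(4n)\,\bigl(T+N(\sigma)\bigr)\\
&\le 2\log(4n)\log(4m)\,\mathrm{OPT}. \qquad\square
\end{aligned}$$

*Remark 1 (Running time).* Let $\ell=\lfloor\log(2m)\rfloor$. A request needs at most $\ell$ rounds, each linear in the number of sets containing the requested element.

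The thresholds can be found deterministically before the first request. The values $Z(\sigma)$ and $N(\sigma)$ depend only on the vector $(\min\{h_i(\sigma),\ell+1\})_{i\le m}$, and there are at most $(\ell+2)^m$ such vectors. Breadth-first search from the zero vector finds the least length $T$ at which each attainable vector occurs. It suffices to test (2) at that length. We try the $\ell^m$ threshold vectors in lexicographic order and keep the first that passes. This takes time $n\cdot2^{O(m\log\log m)}$.

*Remark 2 (Random thresholds).* The search can be skipped if random bits are available. For $0<\delta\le1$, replacing $4n$ by $4n/\delta$ makes the sum in (4) at most $\delta$. So with probability at least $1-\delta$, a single draw of the thresholds is $2\log(4n/\delta)\log(4m)$-competitive on all inputs simultaneously. This includes inputs chosen with knowledge of the draw.

## IV. AN EXAMPLE FOR THE EARLIER ALGORITHM

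Nothing in this section is needed for Theorem 1. It explains why we did not try to shorten the analysis in [10].

Algorithm 2 of [10] starts every set at weight $1/m^2$. On a request $(e,k)$, as long as the sets containing $e$ have total weight below $k$, it doubles all their weights, capping each at 1. A set can be bought only at a moment when its own weight increases, and a potential function decides whether to buy it. The following obstruction applies whatever rule makes that decision.

**Proposition 1.** *Let $m\ge4$ be a power of two. There is a system of $m$ sets and $2m$ elements on which every deterministic algorithm of this form either leaves a request unsatisfied or pays more than $m/4$ times the offline optimum. The requirements can be announced in advance, and no element is repeated.*

*Proof.* Let $S_i=\{e_1,\dots,e_m,g_i\}$ for $1\le i\le m$. Element $e_j$ has requirement $j$, and each $g_i$ has requirement 1.

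First request $e_2$. All weights become $2/m$, and the algorithm buys some number $b$ of sets. If $b<2$, the request is unsatisfied. If $b>m/2$, the ratio exceeds $m/4$, since two sets suffice. So assume $2\le b\le m/2$.

Next request $g_i$ for each bought set $S_i$. These $b$ sets rise to weight 1. No other weight changes, so no new set is bought.

Finally request $e_{b+1}$. The sets containing it have total weight $b+(m-b)\cdot 2/m\ge b+1$. No weight increases, and the element remains covered only $b$ times. □

The gap is in the proof of [10, Lemma 1(2)]. That proof assumes that a set whose weight has just grown can be added to the cover to raise the coverage of its elements. This is impossible when the set has already been bought.

## V. RELATED WORK

Alon, Awerbuch, Azar, Buchbinder and Naor [2] gave a deterministic polynomial-time $O(\log n\log m)$-competitive algorithm for online set cover, where every requirement is 1. It uses multiplicative weights and a potential function. They also showed that the ratio is optimal up to doubly logarithmic factors for a wide range of $n$ and $m$. Buchbinder and Naor [8] developed the primal-dual framework on which [10] builds.

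For unit-cost set cover with repetitions, Alon, Azar and Gutner [3] obtained the same ratio by a randomized algorithm and by a deterministic bicriteria algorithm. They observed that the derandomization of [2] does not seem to apply there. The paper [10] has a later journal version [11], which we have not examined. Section IV concerns the conference text only.

The closest earlier work is the randomized winnowing algorithm of Berman and DasGupta [7]. It roughly doubles the purchase probability of a set whenever the set contains an arriving undercovered element, and it repairs any remaining deficit greedily. Their analysis uses the integral form of (1): each bought non-optimal set containing a deficient element forces one more unbought optimal set to contain it. Their guarantee holds in expectation against an oblivious adversary. Lemma 2 is what lets us make the random choices once for all inputs.

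The other ingredients also have precedents.

- Algorithm 1 is essentially the classical primal-dual covering procedure of Bar-Yehuda and Even [5], with the thresholds acting as artificial costs. Hall and Hochbaum [9] treated the multicover case.
- Selection with probability exponential in a counter appears in Awerbuch, Azar, Fiat and Leighton [4].
- Truncated geometric variables are used to control ties by Linial and Saks [12].
- Fixing random bits by a union bound over inputs goes back to Adleman [1]. Ben-David et al. [6] showed in general that randomization does not help against adaptive offline adversaries.

## VI. CONCLUSIONS

For unit costs and a known set system, the deterministic $O(\log n\log m)$ bound for online set multicover follows from two short lemmas about counters. Repeated requests need no additional argument. We leave open whether thresholds satisfying (2), or any other deterministic algorithm with this ratio, can be obtained in polynomial time.
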